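# Exact Rank Conditions for Spurious Local Minima of Low-Rank Representation on Matrix Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace pursuit treats low-rank representation with an $\ell_{2,1}$ error term on the variety of matrices of rank at most $r$, for increasing $r$. This paper determines which ranks force a local minimizer on the variety to solve the convex model. For every data matrix, the convex solution is unique outside an explicit finite set of regularization parameters. Let $r_*$ be its rank. We prove that a spurious local minimizer of rank $s$ can exist only if
$$1\le s\le r\le\min\{s+r_*-2,\ \bar r-1\},$$
where $\bar r\ge r_*$ is computed from the singular values of the data, the sample size and the parameter. Every triple allowed by these conditions occurs, for every prescribed spectrum. Thus a solution of rank one excludes spurious local minimizers, while a solution of rank two allows them at any cap below $\bar r$. The optimal value can even be constant for $r=1,\dots,\bar r-1$ and then fall.

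## 1 Introduction

Optimization on sets of low-rank matrices is a standard way to avoid large singular value decompositions in nuclear norm minimization. One application is low-rank representation (LRR) for subspace clustering [1]. For data $D$ with $N$ columns and a parameter $\lambda>0$, Tan *et al.* [2] and Chen *et al.* [3] consider
$$\min_{X\in\mathcal M_{\le r}}\ F(X)=\|X\|_*+\lambda\|D-DX\|_{2,1},\tag{1}$$
where $\mathcal M_{\le r}$ is the variety of $N\times N$ matrices of rank at most $r$. Their subspace pursuit methods apply a local solver and then raise the cap $r$. Chen *et al.* continue until $r$ exceeds $\operatorname{rank}D-1$. Tan *et al.*, working with a penalized form, stop when the objective stagnates or the computed rank is below the cap.

The latter rule is the classical *rank test*. If $f$ is convex and differentiable, a local minimizer of $\|X\|_*+f(X)$ on $\mathcal M_{\le r}$ with rank below $r$ is an unconstrained global minimizer [2, 4, 5, 6]. For smooth losses, sharp caps are also known. Building on Zhang [7], Ouyang *et al.* [8] found the exact threshold for strongly convex losses of condition number $\kappa$. In large dimensions it reads $r\ge r_*$ and $r>(\kappa-1)^2r_*/4$. McRae and Zhang [9] gave sharp results for the matrix LASSO.

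These results do not cover (1), whose loss is neither differentiable nor strongly convex. Landscape theorems for nonsmooth losses exist for entrywise $\ell_1$ factorization of rank one [10, 11]. For LRR itself, uniqueness is known in the noiseless case [1], and closed forms are known for unitarily invariant errors [12]. We ask how large the cap must be before a local minimizer of (1) solves the convex model. To our knowledge this question has not been studied.

We make three contributions.

1. We prove uniqueness of the convex solution for all data and all but finitely many $\lambda$.
2. We determine exactly which triples of local rank, cap and solution rank admit a spurious local minimizer.
3. We derive valid stopping conditions for subspace pursuit. We also show that the rank test and the stagnation test can fail for (1) even when every stage is solved globally.

Section 2 reformulates the model. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. The longer proofs are in the appendices.

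## 2 Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{2,1}$ for the sum of the column norms, and $A^\dagger$ for the pseudoinverse. A symmetric matrix has the spectral splitting $H=H_+-H_-$. The set of positive semidefinite $n\times n$ matrices of rank at most $r$ is $\mathcal S_r$. Always $r\ge1$.

Expressing $D$ in an orthonormal basis of its range leaves $F$ unchanged. We therefore assume that $D\in\mathbb R^{n\times N}$ has singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and put
$$\bar r=\max\Big\{k\in\{0,\dots,n\}:\ \sum_{i\le k}\sigma_i^{-2}<N\lambda^2\Big\}.\tag{2}$$
A *solution* is a minimizer of $F$ without the rank constraint. A local minimizer on $\mathcal M_{\le r}$ is *spurious* if it is not a solution.

We use the minimax theorem for continuous convex–concave functions on two convex sets, one of which is compact.

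### 2.2 The Model on Positive Semidefinite Matrices

For symmetric $P$ define
$$h(P,d)=\max_{\|w\|\le1}\big\{w^Td-\tfrac12w^TPw\big\},\qquad J(P)=\tfrac12\langle G,P\rangle+\sum_j\nu_j\,h(P,d_j).\tag{3}$$
The function $h$ is convex and $\frac12$-Lipschitz in $P$, and $h(tP,td)=t\,h(P,d)$ for $t>0$.

For model (1) we take $G=(DD^T)^{-1}$ and $\nu_j=\lambda^2$, and the $d_j$ are the columns of $D$. Zero columns contribute nothing when $P\succeq0$ and are omitted. Appendix B also uses (3) with other matrices $G$ and positive weights. The following reduction adapts the variational form of the nuclear norm used in [13].

**Lemma 1.** *The map $\phi(X)=\lambda D(XX^T)^{1/2}D^T$ is a rank-preserving bijection from the local minimizers of $F$ on $\mathcal M_{\le r}$ to those of $J$ on $\mathcal S_r$. Global minimizers correspond to global minimizers.*

*Proof.* Put
$$\Psi(L,R)=\tfrac12\langle G,LL^T\rangle+\lambda^2\big(\tfrac12\|R\|^2+\|D-LR\|_{2,1}\big).$$
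Minimax, applied to each column, gives $J(LL^T)=\min_R\Psi(L,R)$. The minimizer $R(L)$ is unique and continuous in $L$. The matrix $\chi(P)=D^\dagger LR(L)$ depends only on $P=LL^T$. Both $\phi$ and $\chi$ are continuous and do not increase rank.

Since $\|D^\dagger L\|^2=\langle G,LL^T\rangle$, we have $\lambda F(D^\dagger LR)\le\Psi(L,R)$. Conversely, for a thin SVD $X=U\Sigma V^T$, the factors
$$L=\lambda^{1/2}DU\Sigma^{1/2},\qquad R=\lambda^{-1/2}\Sigma^{1/2}V^T$$
satisfy $LL^T=\phi(X)$ and $\Psi(L,R)\le\lambda F(X)$. Hence
$$\lambda F(\chi(P))\le J(P),\qquad J(\phi(X))\le\lambda F(X).\tag{4}$$

Let $X$ be a local minimizer. Then $X=D^\dagger DX$, since otherwise the segment to $D^\dagger DX$ stays in $\mathcal M_{\le r}$, preserves $DX$ and lowers the nuclear norm. The factor $R$ above is therefore a local minimizer of the convex function $\Psi(L,\cdot)$. So $R=R(L)$ and $\chi(\phi(X))=X$.

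Let $P=LL^T$ be a local minimizer, and let $R=R(L)$. Then $A=I$ locally minimizes $\Psi(LA,A^{-1}R)$, which gives $L^TGL=\lambda^2RR^T$. Thus $\chi(P)\chi(P)^T=(\lambda^{-1}D^\dagger PD^{\dagger T})^2$, and $\phi(\chi(P))=P$.

These two identities, continuity and (4) prove the lemma. ∎

### 2.3 Multipliers and Admissible Directions

For $P\succeq0$, a vector $w$ attains the maximum in $h(P,d)$ exactly when
$$(P+\mu I)w=d,\qquad \|w\|\le1,\qquad \mu\ge0,\qquad\mu(1-\|w\|)=0\tag{5}$$
for some $\mu$. All maximizers have the same image $Pw$, and the maximizer is unique if $\mu>0$. In model (1), $Pw_j$ is the $j$th column of $D\chi(P)$. Thus $\mu_j=0$ means that $d_j$ is fitted exactly.

Let $\mathcal W(P)$ be the compact convex set of tuples $W=(w_j)$ of maximizers, and put
$$\Gamma(W)=G-\sum_j\nu_jw_jw_j^T.$$
For $W\in\mathcal W(P)$,
$$J(P')\ge J(P)+\tfrac12\langle\Gamma(W),P'-P\rangle,\tag{6}$$
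with equality exactly when $W\in\mathcal W(P')$.

Call $W\in\mathcal W(P)$ a *certificate* for $P$ if $\Gamma(W)\succeq0$ and $\Gamma(W)P=0$. By minimax and (6), $P$ minimizes $J$ on $\mathcal S_n$ if and only if it has a certificate. By (6), a certificate for one minimizer serves for all. So the difference $H=P-P'$ of two minimizers satisfies
$$\Gamma(W)H=0,\qquad Hw_j=(\mu_j'-\mu_j)w_j.\tag{7}$$

Let $P$ have rank $s$ and range $\mathcal V$. Relative to $\mathcal V\oplus\mathcal V^\perp$, write
$$P=\begin{pmatrix}B&0\\0&0\end{pmatrix},\qquad\Delta=\begin{pmatrix}A&Y^T\\Y&K\end{pmatrix}.$$
A symmetric direction $\Delta$ is *admissible* for the cap $r$ if $K\succeq0$ and $\operatorname{rank}K\le r-s$. Finally, set
$$\psi(\Delta)=\max_{W\in\mathcal W(P)}\langle\Gamma(W),\Delta\rangle.$$

## 3 Local Minimizers on Low-Rank Matrix Varieties

**Lemma 2 (Optimality Condition).** *Let $P$ be a local minimizer of $J$ on $\mathcal S_r$, of rank $s$.*

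1. *Every admissible $\Delta$ has $\psi(\Delta)\ge0$.*
2. *The set $\mathcal W_0=\{W\in\mathcal W(P):\Gamma(W)P=0\}$ is nonempty, compact and convex. If $K\succeq0$, $KP=0$ and $\operatorname{rank}K\le r-s$, then some $W\in\mathcal W_0$ has $\langle\Gamma(W),K\rangle\ge0$.*

*Proof.* For small $t>0$, the matrix $P+t\Delta+\operatorname{diag}(0,t^2Y(B+tA)^{-1}Y^T)$ lies in $\mathcal S_r$. By Danskin's formula, the right derivative of $J$ along this curve is $\psi(\Delta)/2$. This proves part 1.

On $\mathcal W(P)$ the $\mathcal V$-component of each $w_j$ is fixed. Hence $\Gamma(W)P$ is affine in $W$, and $\langle\Gamma(W),\Delta\rangle$ is concave in $W$ when $K\succeq0$. Fix $K$, take the infimum over $A,Y$ in part 1, and exchange it with the maximum over $W$. The inner infimum is $-\infty$ unless $W\in\mathcal W_0$. This proves part 2. ∎

The multiplier in part 2 may depend on $K$. This is what allows the rank test to fail.

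**Theorem 1.** *Suppose that $k\lambda^2\ne\sum_{i\in I}\sigma_i^{-2}$ for all $1\le k\le N$ and all $I\subseteq\{1,\dots,n\}$. Then the solution is unique, and its rank $r_*$ is at most $\bar r$.*

*Proof.* Let $H\ne0$ be the difference of two minimizers of $J$, and let $W$ be a certificate. By (7), $H$ commutes with $\Gamma(W)$ and with every $w_jw_j^T$, hence with $G$.

Let $\mathcal E$ be an eigenspace of $H$ for a nonzero eigenvalue. It is invariant under $G$, and $\Gamma(W)$ vanishes on it. Each $w_j$ is either orthogonal to $\mathcal E$ or belongs to it. In the second case $\mu_j\ne\mu_j'$, so $\|w_j\|=1$. Taking the trace of $\Gamma(W)$ on $\mathcal E$ gives an excluded equality.

The trace of $\Gamma(W)$ on the range of the minimizer is also zero. The trace of $G$ there is at least the sum of its $r_*$ smallest eigenvalues. Hence $\sum_{i\le r_*}\sigma_i^{-2}\le N\lambda^2$, and equality is excluded. ∎

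The next two theorems are the main result.

**Theorem 2.** *Let $X$ be a spurious local minimizer of rank $s$ on $\mathcal M_{\le r}$. Then $s\ge1$ and $r\le\bar r-1$. If the solution is unique and has rank $r_*$, then also*
$$r\le s+r_*-2.$$

The proof is in Appendix A. The segment from $X$ to the solution only gives $r\le s+r_*-1$. The extra unit comes from a comparison inequality for the $\ell_{2,1}$ loss. Since $s\le r$, it shows that **a unique solution of rank one rules out spurious local minimizers at every cap, for arbitrary data**.

Uniqueness is needed here. For $D=\operatorname{diag}(2,1)$ and $\lambda=1$, both $\operatorname{diag}(1,0)$ and $I$ are solutions, with value 2. Yet $\operatorname{diag}(0,1)$, with value 3, is a local minimizer on $\mathcal M_{\le1}$. Indeed, for $(a,b,x)$ near $(0,0,1)$,
$$F\begin{pmatrix}ab/x&a\\b&x\end{pmatrix}-3\ \ge\ \big(\sqrt{x^2+b^2}-x\big)+\big(\sqrt{4a^2+(1-x)^2}-(1-x)\big)-\frac{2ab}{x}\ \ge\ 0,$$
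because the two brackets are at least $b^2/4$ and $16a^2$.

**Theorem 3.** *Fix $\sigma_1\ge\dots\ge\sigma_n>0$ and $\tau>0$. Define $\bar r$ by (2) with $\tau$ in place of $N\lambda^2$. Let integers $s,r,r_*$ satisfy*
$$1\le s\le r\le\min\{s+r_*-2,\ \bar r-1\},\qquad r_*\le\bar r.$$
*For every sufficiently large $N$ there is $D\in\mathbb R^{n\times N}$ with these singular values such that, for $\lambda=\sqrt{\tau/N}$:*

1. *the solution is unique and has rank $r_*$;*
2. *$F$ has a spurious local minimizer of rank $s$ on $\mathcal M_{\le r}$;*
3. *if $s=1$, every global minimizer of $F$ on $\mathcal M_{\le r_*-1}$ has rank one.*

The proof is in Appendix B. The spectrum is arbitrary, so good conditioning gives no protection. Taking $DD^T=I$ and $\tau>n\ge2$, a solution of rank two can coexist with a spurious local minimizer of rank $n-1$.

## 4 The Application to Subspace Pursuit

**Corollary 1 (Stopping Conditions).** *A local minimizer $X$ of (1) is a solution if any of the following holds.*

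- *Condition 1: $r\ge\bar r$.*
- *Condition 2: the solution is unique and $r-\operatorname{rank}X\ge r_*-1$.*
- *Condition 3: $\operatorname{rank}X<r$, and the nonzero columns fitted exactly by $X$ are linearly independent.*

*Proof.* Conditions 1 and 2 follow from Theorem 2. Under Condition 3, any $W,W'\in\mathcal W_0$ agree where $\mu_j>0$ and satisfy $\sum_{\mu_j=0}(w_j-w_j')d_j^T=0$. So $\mathcal W_0$ is a single point. Lemma 2, with $K$ of rank one, shows that it is a certificate. ∎

Condition 1 replaces the final cap $\operatorname{rank}D$ of [3] by $\bar r$. By Theorem 3, no smaller cap works for all data with a given spectrum and a given value of $N\lambda^2$.

Chen *et al.* treat (1) through the augmented Lagrangian
$$\|X\|_*+\lambda\|E\|_{2,1}+\langle\Lambda,D-DX-E\rangle+\tfrac\rho2\|D-DX-E\|^2.\tag{8}$$

**Corollary 2.** *For every spectrum and every $\tau$ with $\bar r\ge3$, there is an instance whose optimal values $v(r)=\min_{\mathcal M_{\le r}}F$ satisfy*
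$$v(1)=v(2)=\dots=v(\bar r-1)>v(\bar r).$$
*In this instance, let $2\le r<\bar r$ and let $X$ be a global minimizer of (1). There are no $\Lambda$ and $\rho>0$ for which $(X,D-DX)$ locally minimizes (8) subject to $X\in\mathcal M_{\le r}$.*

*Proof.* Apply Theorem 3 with $s=1$ and $r_*=\bar r$. This gives the values $v(r)$ and shows that $X$ has rank one. Suppose $\Lambda$ and $\rho$ existed. Minimality in $E$ would give $\Lambda\in\lambda\,\partial\|E\|_{2,1}$. The rank test for the smooth $X$-subproblem would give $D^T\Lambda\in\partial\|X\|_*$. Then $X$ would be a solution, a contradiction. ∎

Thus neither an unused rank budget nor a long run of stages without progress certifies optimality for (1).

## 5 Conclusions

We have characterized the ranks at which LRR on matrix varieties can have spurious local minimizers. A unique solution of rank one makes every cap safe. From rank two onwards, the smallest cap that is always safe is the explicit number $\bar r$. The examples use repeated columns of very different lengths, and we have not estimated their optimality gaps. Whether smaller caps suffice for columns of equal length is not settled here.

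## Appendix A: Proof of Theorem 2

The key step is an inequality that holds for each data point separately.

**Lemma 3.** *Let $P=LL^T$ and $P_*=L_*L_*^T$ be nonzero, where $M=[L,L_*]$ has full column rank. Put*
$$H=P-P_*,\qquad c=\lambda_{\max}(L_*^TH_+^\dagger L_*),\qquad\Theta=H_++cH.$$

1. *We have $H_+\ne0$. On $\ker P$, the quadratic form $-\Theta$ is positive semidefinite of rank at most $\operatorname{rank}P_*-1$.*
2. *Let $d\ne0$, and let $(w,\mu)$ and $(w_*,\mu_*)$ satisfy (5) for $P$ and $P_*$. Then $w^T\Theta w\le w_*^T\Theta w_*$. Equality implies $H_+w_*=(\mu_*-\mu)_+w_*$.*

*Proof.* From $H=M\operatorname{diag}(I,-I)M^T$ we get $H_+\ne0$ and $M^TH^\dagger M=\operatorname{diag}(I,-I)$. Therefore $\ker P=\ker H\oplus\operatorname{range}(H^\dagger L_*)$. For $x_0\in\ker H$ and $x=x_0+H^\dagger L_*z$,
$$-x^T\Theta x=z^T(cI-L_*^TH_+^\dagger L_*)z.$$
This proves part 1. The same identity gives $L_*^TH_-^\dagger L_*=I+L_*^TH_+^\dagger L_*$, so
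$$P_*H_+^\dagger P_*\preceq cP_*,\qquad P_*H_-^\dagger P_*\preceq(1+c)P_*.\tag{9}$$

For part 2, write $\delta=w-w_*$ and $Q(A)=w_*^TAw_*-w^TAw$. The two ranges meet only in zero and $d\ne0$, so $\mu+\mu_*>0$. By (5),
$$Q(H)=\delta^T(P+P_*)\delta+2\delta^T(\mu w-\mu_*w_*)\ \ge\ \delta^TP_*\delta+(\mu+\mu_*)\|\delta\|^2.\tag{10}$$
Here we used $2\delta^Tw=\|\delta\|^2+\|w\|^2-\|w_*\|^2$, the fact that $\|w\|=1$ when $\mu>0$, and the corresponding facts for $w_*$. Below, subscripts $i$ denote coordinates in an orthonormal eigenbasis of $H$.

*Case 1: $a=\mu-\mu_*\ge0$.* With $u=P_*\delta$ we have $(H+aI)w=-u-\mu_*\delta$. For a coordinate with eigenvalue $e>0$,
$$e(w_{*i}^2-w_i^2)=e\delta_i^2+\frac{2e}{e+a}\delta_i(u_i+\mu_*\delta_i)\ge e\delta_i^2-2|\delta_iu_i|\ge-\frac{u_i^2}{e}.$$
Summing and using (9) gives $Q(H_+)\ge-c\,\delta^TP_*\delta$. By (10),
$$Q(\Theta)\ge c(\mu+\mu_*)\|\delta\|^2\ge0.$$
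If $c>0$, then $Q(\Theta)=0$ forces $\delta=0$. If $c=0$, the coordinates $u_i$ above vanish. Then $Q(\Theta)=0$ forces $\delta_i=w_i=0$ on these coordinates, so $H_+w_*=0$, as required.

*Case 2: $a=\mu_*-\mu>0$.* With $u=P\delta$ we have $(aI-H)w_*=u+\mu\delta$. For a coordinate with eigenvalue $-e<0$,
$$e(w_i^2-w_{*i}^2)=e\delta_i^2+\frac{2e}{e+a}\delta_i(u_i+\mu\delta_i)\le\frac{(u_i+e\delta_i)^2}{e}+\Big(\frac a4+2\mu\Big)\delta_i^2.$$
The inequality holds because $4ae\le(e+a)^2$ implies
$$\frac{u_i^2}{e}+\frac{2a}{e+a}u_i\delta_i+\frac a4\delta_i^2\ge0.$$
Since $u_i+e\delta_i=(P_*\delta)_i$, summing and using (9) gives
$$Q(H_-)\ge-(1+c)\,\delta^TP_*\delta-(a/4+2\mu)\|\delta\|^2.$$
Now $\Theta=(1+c)H+H_-$ and $\mu+\mu_*=a+2\mu$. So (10) yields $Q(\Theta)\ge\frac34a\|\delta\|^2$, and $Q(\Theta)=0$ forces $\delta=0$.

Finally, $\delta=0$ gives $Hw_*=(\mu_*-\mu)w_*$, which implies the stated identity. ∎

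*Proof of Theorem 2.* By Lemma 1, $P=\phi(X)$ is a local minimizer of rank $s$ with no certificate. If $s=0$, then $\mathcal W(P)$ is a single point, and Lemma 2 makes it a certificate. Hence $s\ge1$.

Take a saddle point $(K,W)$ of $\langle\Gamma(W),K\rangle$, minimizing over $\{K\succeq0:KP=0,\ \|K\|\le1\}$ and maximizing over $\mathcal W_0$. Since $W$ is not a certificate, $\Gamma(W)_-\ne0$. Thus $K=\Gamma(W)_-/\|\Gamma(W)_-\|$, and $\langle\Gamma(W'),K\rangle<0$ for all $W'\in\mathcal W_0$. Lemma 2 gives $\operatorname{rank}K\ge r-s+1$.

Together with $\Gamma(W)P=0$, this shows that $\Gamma(W)$ has negative trace on some subspace of dimension $r+1$. Consequently
$$\sum_{i\le r+1}\sigma_i^{-2}<\lambda^2\sum_j\|w_j\|^2\le N\lambda^2,$$
so $r\le\bar r-1$.

Now let $P_*$ be the unique minimizer on $\mathcal S_n$, with certificate $W_*$ and $\Gamma_*=\Gamma(W_*)$. Suppose that $r\ge s+r_*-1$. If $P_*=0$, or if the ranges of $P$ and $P_*$ intersect nontrivially, the segment between them lies in $\mathcal S_r$. By convexity this contradicts local minimality.

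Otherwise Lemma 3 applies, and $-\Theta$ is admissible. By Lemma 2, some $W\in\mathcal W(P)$ satisfies
$$0\ge\langle\Gamma(W),\Theta\rangle=\langle\Gamma_*,H_+\rangle+c\langle\Gamma_*,P\rangle+\lambda^2\sum_j\big(w_{*j}^T\Theta w_{*j}-w_j^T\Theta w_j\big).$$
Every term on the right is nonnegative, so all vanish. Hence $\Gamma_*H_+=0$, and the equality case of Lemma 3 gives
$$\big(P_*+H_++\min\{\mu_j,\mu_{*j}\}I\big)w_{*j}=d_j.$$
So $W_*$ is a certificate for $P_*+H_+\ne P_*$, contradicting uniqueness. ∎

## Appendix B: Proof of Theorem 3

We first construct a weighted model (3), and then approximate it by LRR instances.

Call $d_j$ an *anchor* of $P$ if $d_j\in\mathcal V$ and $\|P^\dagger d_j\|<1$. Its maximizers form the ball
$$\{P^\dagger d_j+\xi:\ \xi\perp\mathcal V,\ \|\xi\|^2\le1-\|P^\dagger d_j\|^2\}.$$
Call $P$ *sharp* on $\mathcal S_r$ if the following hold.

- (a) The anchors span $\mathcal V$, and all other points have $\mu_j>0$.
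- (b) The $\mathcal V\times\mathcal V$ block of $\Gamma(W)$ vanishes for $W\in\mathcal W(P)$.
- (c) Every nonzero admissible $\Delta$ with $A=0$ has $\psi(\Delta)>0$.

We write $J_N\to J$ if the Lipschitz constant of $J_N-J$ tends to zero on every bounded set.

**Lemma 4.** *Let $P$ be sharp on $\mathcal S_r$, of rank $s$, and let $J_N\to J$. For every sufficiently small closed ball $\mathcal O$ about $P$ and all large $N$, the minimizers of $J_N$ on $\mathcal O\cap\mathcal S_r$ are interior to $\mathcal O$ and have rank $s$.*

*Proof.* For $P'\in\mathcal S_r$ near $P$, let $P'_{\mathcal V}$ be its $\mathcal V\times\mathcal V$ block, extended by zero. By the Schur complement formula, $\Delta=P'-P'_{\mathcal V}$ lies within $O(\|\Delta\|^2)$ of an admissible direction with $A=0$.

By (a), $\mathcal W(P'_{\mathcal V})\to\mathcal W(P)$ in Hausdorff distance as $P'\to P$. The admissible unit directions with $A=0$ form a compact set. So (6) and (c) give a constant $\gamma>0$ such that, near $P$,
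$$J(P')\ge J(P'_{\mathcal V})+\gamma\|P'-P'_{\mathcal V}\|.\tag{11}$$

By (b) and (6), $P$ minimizes $J$ among the matrices $\operatorname{diag}(B,0)$. It is the only such minimizer, because near $P$ the anchors contribute the strictly convex function $\frac12\sum_j\nu_jd_j^TB^{-1}d_j$. Thus $P$ is the unique minimizer of $J$ on $\mathcal O\cap\mathcal S_r$, and the minimizers of $J_N$ there converge to $P$. For large $N$, (11) holds for $J_N$ with $\gamma/2$. These minimizers therefore satisfy $P'=P'_{\mathcal V}$ and have rank $s$. ∎

Call a certificate *rigid* if $\mathbb R^n$ is spanned by the range of $\Gamma(W)$ together with those $w_j$ that are not orthogonal to some $w_i$ with $\|w_i\|<1$. This is an open condition, and it implies that the minimizer is unique. Indeed, in (7), $\|w_i\|<1$ forces $Hw_i=0$, and non-orthogonal eigenvectors of $H$ have the same eigenvalue.

The next lemma is the core of the construction. It uses only collinear points.

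**Lemma 5.** *For every $q\ge1$ there is a model (3) on $\mathbb R^{1+q}$ with the following properties.*

1. *The matrix $P=e_0e_0^T$, where $e_0$ is the first coordinate vector, is sharp on $\mathcal S_q$. It is also the unique global minimizer on $\mathcal S_q$.*
2. *Some $P_*\succ0$ has a rigid certificate, and $P-P_*$ has a positive eigenvalue.*

*Proof.* For small $\varepsilon\ge0$ let
$$P_\varepsilon=\begin{pmatrix}1&-\varepsilon\mathbf 1^T\\-\varepsilon\mathbf 1&\varepsilon\operatorname{diag}(1,\dots,q)\end{pmatrix}.$$
For $j=0,\dots,2q-1$ put
$$z_j=(t_j,\xi_j)=t_j\Big(1,\frac1{1+j},\dots,\frac1{q+j}\Big),\qquad b_j=j-\sum_{i=1}^q\frac1{i+j}.$$
Choose $t_j>0$ so that $\|z_0\|=\frac12$ and $\|z_j\|=1$ for $j\ge1$. A nonzero rational function $x_0+\sum_ix_i/(i+t)$ has at most $q$ zeros, and at most $q-1$ if $x_0=0$. Hence any $q+1$ of the $z_j$ are linearly independent, and so are any $q$ of the $\xi_j$.

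Define the data by
$$d_j=(P_\varepsilon+\varepsilon jI)z_j=t_j(1+\varepsilon b_j)e_0.$$
Since $b_0<0<b_{2q-1}$, there are positive weights, continuous in $\varepsilon$ near zero, with
$$\sum_j\nu_jt_j^2b_j(2+\varepsilon b_j)=0.\tag{12}$$
Put $G=\sum_j\nu_jz_jz_j^T$. Then $(z_j)$ is a certificate for $P_\varepsilon$, with $\mu_j=\varepsilon j$. It is rigid, because the $z_j$ span the space and have positive entries. For small $\varepsilon>0$, the matrix $P_\varepsilon$ is positive definite and $P-P_\varepsilon$ is indefinite. This proves part 2 with $P_*=P_\varepsilon$.

All points are anchors of $P$, and (12) gives (b). By continuity and compactness it suffices to prove (c) at $\varepsilon=0$. There $z_j$ is a maximizer at $P$, and
$$\psi(\Delta)=\sum_j\nu_j\Big(z_j^T\Delta z_j-\min_{w=(t_j,\xi),\ \|w\|\le1}w^T\Delta w\Big)\ge0.$$
Suppose $\psi(\Delta)=0$, where $\Delta$ has blocks $A=0$, $Y=y$ and a singular $K\succeq0$. Then each $z_j$ attains the inner minimum, so
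$$t_jy+K\xi_j=-m_j\xi_j,\qquad m_j\ge0,\qquad m_0=0.$$
Take $0\ne x\in\ker K$. The equation for $j=0$ gives $x^Ty=0$, and then $m_j\,x^T\xi_j=0$ for all $j$. At most $q-1$ of the numbers $x^T\xi_j$ vanish. Hence $[y,K]z_j=0$ for at least $q+1$ indices, and $\Delta=0$. This proves sharpness.

At $\varepsilon=0$, rigidity makes $P$ the unique minimizer on the whole cone. By convexity, the sublevel set $\{P'\succeq0:J(P')\le J(P)\}$ shrinks to $P$ as $\varepsilon\to0$. The balls of maximizers depend continuously on $(B,\varepsilon)$, so (11) holds with a constant and a neighbourhood independent of small $\varepsilon$. Every global minimizer on $\mathcal S_q$ is therefore a multiple of $P$, and so equals $P$, as in Lemma 4. ∎

*Proof of Theorem 3.* Put $k=\max\{r+1,r_*\}\le\bar r$ and $q=k-s\ge1$. The hypotheses give $q+1\le r_*\le k$. Since $s\le r\le k-1$, it suffices to work with the cap $k-1$.

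**Step 1: adjusting the two ranks.** Place the model of Lemma 5 on the first $q+1$ coordinates, which we call the core. Divide the next $s-1$ coordinate vectors into $r_*-q-1$ *common* axes and $k-r_*$ *switched* axes. Extend $P$ and $P_*$ by zero on the last $n-k$ coordinates, and diagonally on the axes as follows.

On a common axis $f$, give both matrices the entry 1. Add the point $f/2$ with weight 1.

For the switched axes, take a unit core vector $x$ with $(P-P_*)x=2\beta x$ and $\beta>0$. On each switched axis $f$, give $P$ the entry $\beta$ and $P_*$ the entry 0. For a small $\eta>0$, add the anchor $\beta f/2$ with weight $\eta^2$. Its maximizer at $P_*$ is $f$. Also add, each with weight $\eta$, the two points
$$d^\pm=\big(P_*+(1+2\beta)I\big)\frac{x\pm f}{\sqrt2}.$$
Their maximizers at $P_*$ are $(x\pm f)/\sqrt2$. On the other hand,
$$(P+I)^{-1}d^\pm=\frac1{\sqrt2}\Big(x\pm\frac{1+2\beta}{1+\beta}f\Big)$$
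has norm greater than 1. So their maximizers $w^\pm$ at $P$ have $\mu>1$. The core part of $w^\pm$ then has norm below $1/\sqrt2$, and $(f^Tw^\pm)^2>\frac12$. For small $\eta$,
$$\gamma_f=2\eta\big((f^Tw^+)^2-\tfrac12\big)-\tfrac34\eta^2>0.$$

Now $\operatorname{rank}P=s$ and $\operatorname{rank}P_*=r_*$. Let $\Gamma_*$ be block diagonal: zero on the core and the common axes, $\gamma_f$ on each switched axis, and an arbitrary $G_1\succ0$ on the last $n-k$ coordinates. Let $z_j$ be the maximizers at $P_*$ listed above, with $f/2$ for each common axis. Use in (3) the matrix
$$G_0=\Gamma_*+\sum_j\nu_jz_jz_j^T.$$

Then $(z_j)$ is a rigid certificate for $P_*$. It is also the only certificate. The points with $\mu_{*j}=0$ are $d_0$ and the points on the common axes. These are linearly independent, so the argument of Corollary 1 applies.

**Step 2: sharpness of $P$.** Condition (a) holds by construction. For (b), consider the $\mathcal V\times\mathcal V$ block of
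$$\Gamma(W)=\Gamma_*+\sum_j\nu_j(z_jz_j^T-w_jw_j^T).$$
Its off-diagonal entries cancel between $d^+$ and $d^-$. Its diagonal entries on the axes vanish, by the choice of $\gamma_f$ in the switched case. Its $e_0$ entry is $O(\eta)$. We remove it by an $O(\eta)$ change of $\nu_0$, made in $G_0$ as well. This is possible because the coefficient $-\varepsilon t_0^2b_0(2+\varepsilon b_0)$ of $\nu_0$ is nonzero.

For (c), let $\Delta$ be admissible with $A=0$. Let $\Delta_c$ and $\Delta_l$ be its principal blocks on the core and on the last $n-k$ coordinates. Then $\Delta_c$ is admissible in Lemma 5, and $\Delta_l\succeq0$. Restrict $W$ so that the core anchors have normal components in the core, and the other anchors have normal component zero. Then $\Gamma(W)$ is block diagonal, and Lemma 5 gives
$$\psi(\Delta)\ge(\gamma'-O(\eta))\|\Delta_c\|+\langle G_1,\Delta_l\rangle$$
for some $\gamma'>0$. For small $\eta$ this is positive unless $\Delta_c=\Delta_l=0$.

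In that remaining case $K=0$, and $\langle\Gamma(W),\Delta\rangle$ is a linear function of the normal components of the anchors. The anchors span $\mathcal V$, so its maximum is positive unless $Y=0$. This proves (c).

**Step 3: realization by a data matrix.** Let $G=\operatorname{diag}(\sigma_1^{-2},\dots,\sigma_n^{-2})$, and take for $G_1$ its block on the last $n-k$ coordinates. Multiply all weights and all $\gamma_f$ by a small positive number. Since $G_1$ was arbitrary, the properties above are preserved. Since $k\le\bar r$, we can arrange that
$$G-G_0=\sum_{i\le k}\alpha_iu_iu_i^T,\qquad\|u_i\|=1,\quad\alpha_i>0,\qquad\sum_i\alpha_i+\sum_j\nu_j<\tau.$$
Let $J$ be the resulting weighted objective. For large $N$ and $\lambda^2=\tau/N$, form $D$ from:

- $\lfloor\nu_j/\lambda^2\rfloor$ copies of $N^{-2}d_j$, for each $j$;
- $\lfloor\alpha_i/\lambda^2\rfloor$ copies of $N^{-1}u_i$, for each $i$;
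- the $n$ columns $a_l$ of $(G^{-1}-C_N)^{1/2}$, where $C_N=O(1/N)$ is the sum of the outer products of the preceding columns;
- zero columns, to bring the total to $N$.

Then $DD^T=G^{-1}$, so $D$ has the prescribed singular values. Let $J_D$ be its objective (3). By homogeneity,
$$J_N(P'):=N^2J_D(N^{-2}P')=\tfrac12\langle G,P'\rangle+\sum_j\nu_j^Nh(P',d_j)+\sum_i\alpha_i^Nh(P',Nu_i)+\lambda^2\sum_lh(P',N^2a_l),$$
where $\nu_j^N\to\nu_j$ and $\alpha_i^N\to\alpha_i$. On bounded sets, the maximizer for $Nu_i$ tends uniformly to $u_i$. The last term has Lipschitz constant at most $n\lambda^2/2$. Hence $J_N\to J$.

**Step 4: conclusion.** By convexity, minimizers $P_*^N$ of $J_N$ on $\mathcal S_n$ converge to $P_*$. Choose certificates for them. Every limit point of their components at the points $d_j$ is a certificate for $P_*$ in the model $J$, and so equals $(z_j)$. The corresponding matrices $\Gamma^N$ thus converge to $\Gamma_*$.

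For large $N$ these certificates are rigid, $\operatorname{rank}\Gamma^N\ge n-r_*$, and $\operatorname{rank}P_*^N\ge r_*$. Since $\Gamma^NP_*^N=0$, the minimizer is unique and has rank exactly $r_*$.

Apply Lemma 4 with a ball that excludes $P_*$. It gives a local minimizer of $J_N$ on $\mathcal S_{k-1}$ that has rank $s$ and differs from $P_*^N$. Lemma 1 now proves assertions 1 and 2.

Finally, let $s=1$. Then $k=r_*$ and there are no added axes. Restricting each $w_j$ in (3) to the core gives
$$J(P')\ge J(P'_c)+\tfrac12\langle G_1,P'_l\rangle.$$
By Lemma 5, $P$ is therefore the unique global minimizer of $J$ on $\mathcal S_{k-1}$. By convexity and the uniqueness of $P_*$, the sets $\{P'\succeq0:J_N(P')\le J_N(P)\}$ are uniformly bounded for large $N$. So the global minimizers of $J_N$ on $\mathcal S_{k-1}$ converge to $P$, and by Lemma 4 they have rank one. Lemma 1 gives assertion 3. ∎
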